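\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Sampling Theory for Discontinuous Images with Deep Implicit Neural Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit neural representations (INRs) are used to reconstruct images with edges, but their sampling theory covers only continuous images that a shallow INR realizes exactly. We give a sampling theory for piecewise smooth images with jumps. For a depth-$L$ ReLU INR made of narrow parallel branches and trained with standard weight decay, we prove that a fixed finite set of samples suffices for all global minimizers to converge in measure to the image, exponentially fast in $L$. For an image with $s$ regions described by $D$ features, $O(sD)$ generic samples suffice, which is optimal up to a constant. No separation or sign condition is needed, recovery is stable under noise, and the samples may be Fourier, blurred or tomographic. For Fourier samples on a low-pass grid and generic edges, we give an explicit cutoff that is linear in $s$. In contrast, wide fully connected INRs trained with weight decay improve on zero-filling by at most a constant factor at every depth. Writing each weight of such a network as a product of $L$ factors restores exponential convergence.
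\end{abstract}

\section{Introduction}
In magnetic resonance imaging, microscopy and computed tomography, one takes finitely many linear measurements of a function on a continuum, and the edges of that function often matter most. Linear reconstructions blur edges and surround them with ringing. An implicit neural representation (INR) models the image as a neural network applied to features of the spatial coordinates \cite{tancik}. It has no fixed grid or bandwidth, so it could in principle place an edge much more accurately than the nominal resolution of the data.

Najaf and Ongie \cite{NO24,NO25} began a sampling theory for INRs. Using modified forms of weight decay, they proved exact recovery from low-pass Fourier samples for a single ReLU unit. They also recovered positive combinations of $s$ units with four Fourier features from $O(s^2)$ samples. All of these images are continuous. Three of the four phantoms in \cite{NO25} have jumps, however, and no ReLU network realizes them. On piecewise constant phantoms the reconstructions improved with depth, which led those authors to suggest that deep INRs trained with weight decay favor piecewise constant images. They left open the role of depth, and the extension to non-uniform Fourier samples and tomography.

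We show that depth can produce this bias in a strong form: with the data held fixed, the reconstruction converges to the discontinuous image as the depth grows. Consider an image with $s$ regions whose edges and intensities lie in the span of $D$ features. Fit $M>20sD$ generic samples of it with a depth-$L$ INR made of parallel branches, using standard weight decay. Our main theorem says that every global minimizer has error
\[
O\big((20sD/M)^{L/2}\big)
\]
in an $L^\beta$ quasi-norm with $\beta>0$. No method can recover all such images from fewer than $sD/2$ samples. The theorem also allows corners, noise, arbitrary real feature frequencies and tomographic measurements. Two further theorems treat the low-pass grid used in \cite{NO25}.

The effect depends on how depth enters the parameterization. For wide fully connected networks, we prove that minimizers have mean-squared error at least $c/K$ at cutoff frequency $K$, uniformly in the depth. This is the order achieved by zero-filling. The same networks do converge exponentially once each weight is written as a product of many factors.

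The main theorem rests on two facts. First, a jump is the derivative of a ReLU unit with respect to its weights. A differentiation formula with widely separated nodes then fits any number of samples exactly, at a cost per layer that does not depend on their number. Hence $O(s)$ branches account for a minimizer up to an exponentially small error. Second, sums of $O(s)$ branches satisfy a linear stability estimate with no bound on their weights. This uniformity is needed because the gains of the branches must diverge as the edges sharpen.

\subsection{Related Work}
Weight decay on depth-$L$ parallel networks is known to act as an $\ell^{2/L}$ penalty \cite{savarese}. Zhang and Wang \cite{ZW} used the resulting approximate sparsity to obtain regression rates, and factorized weights give a similar penalty \cite{kolb}. Such penalties recover sparse vectors in compressed sensing \cite{chartrand}, and for point samples they select the sparsest interpolating shallow network \cite{NN}. Our targets lie outside the model class, and the limiting cost is smaller than the width of every interpolant. For fully connected networks, the relation between weight decay and Lipschitz bounds appears in \cite{NTS,jacot}, and the induced function spaces are studied in \cite{OP}. Limits of fixed-size networks can be discontinuous \cite{PRV}, and deep networks can approximate one-dimensional jumps at an exponential rate in depth \cite{DMR}. These last two results concern approximation, and do not say what training on finitely many measurements selects.

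Images whose edges are zero sets of trigonometric polynomials were studied with annihilating filters in \cite{PBD,OJ15,OJ16}. Our image model is a variant of the one in \cite{OJ15}, and the test functions in Appendix~\ref{app:grid} extend those of \cite{OJ16,NO25}. Recovery of piecewise constant images by total variation, under a dual certificate condition, is analyzed in \cite{DDP}.

Dimension counting is a standard way to prove injectivity of generic measurements \cite{sontag,BCE,amir}. Injectivity alone is too weak for our purpose. We combine it with the use of bounded valency to control Taylor coefficients, as in \cite{RY,BY}, and with the classical Sturm--Hurwitz argument on sign changes.

\section{Problem formulation}
Let $X=[0,1]^d$ and let $\gamma:\R^d\to\R^D$ be a real analytic feature map. The main example is the Fourier features map, with components $1$, $\sqrt2\cos(2\pi k^\top x)$ and $\sqrt2\sin(2\pi k^\top x)$ for $k$ in a finite subset of $\R^d$. Put $\T=\{w^\top\gamma:w\in\R^D\}$ and $[t]_+=\max\{t,0\}$. For $\beta>0$ write $\|g\|_\beta=(\int_X|g|^\beta)^{1/\beta}$.

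Given a linear measurement operator $\A$ and data $y\approx\A f$, we fit an INR $f_\theta$ by solving
\begin{equation}\label{eq:P}
\min_\theta\ \tfrac12\|\A f_\theta-y\|^2+\lambda R(\theta),\qquad R(\theta)=\tfrac12\|\theta\|^2.\tag{$P_\lambda$}
\end{equation}
Thus $R$ is standard weight decay on all parameters. For $\lambda=0$ we define \eqref{eq:P} to be the problem of minimizing $R(\theta)$ subject to $\A f_\theta=y$. Since $R$ is coercive, a minimizer exists whenever the problem is feasible.

\subsection{INR Architecture}
Fix an integer $r\ge1$ and a depth $L\ge r+1$. Put $n_0=D$ and $n_l=\max\{r+1-l,1\}$ for $l\geq 1$. A \emph{branch} is a ReLU network
\[
b(x)=U_L\big[U_{L-1}\cdots[U_1\gamma(x)]_+\cdots\big]_+,\qquad U_l\in\R^{n_l\times n_{l-1}},
\]
so its widths are $r,r-1,\dots,1,1,\dots,1$. A \emph{branched INR} of width $W$ is a sum $f_\theta=\sum_{j=1}^Wb_j$ of branches with separate parameters. For $r=1$ and $L=2$ this is the architecture of \cite{NO25}. For $r=1$ and larger $L$, it is that architecture with $L-2$ diagonal ReLU layers inserted before the output.

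The first $r$ layers of a branch have
\[
P=rD+(r^3-r)/3
\]
parameters, and $P=D$ when $r=1$. The remaining layers multiply their output by a scalar. Up to sign, a branch is therefore described by $P$ numbers at every depth.

\subsection{Image Model}
A \emph{regular region} is a set $E=\{x\in X:\tau_1(x)>0,\dots,\tau_{r'}(x)>0\}$, with $1\le r'\le r$ and $\tau_l\in\T$, that satisfies the following condition. At each $x\in X$, the gradients of the $\tau_l$ that vanish at $x$ and the normals of the faces of $X$ that contain $x$ are linearly independent. If $\T$ contains the constants, Sard's theorem shows that this holds for almost every choice of the $\tau_l$. Our image class $\I_s$ consists of all functions
\[
f=\sum_{i=1}^s q_i\one_{E_i},\qquad q_i\in\T,\quad E_i\text{ a regular region}.
\]
Different regions may overlap, touch or nearly coincide. Taking $r\ge2$ allows corners. Taking $E_i=\{\tau_i>0\}$ and $q_i=a_i\tau_i$ gives shallow INRs of width $s$. If $\T$ contains the quadratic polynomials, then the Shepp--Logan phantom belongs to $\I_{10}$ with $r=1$.

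We say $f$ \emph{has a jump} if a smooth hypersurface cuts some ball in $X$ into two parts, with $f\ge c_1$ on one part and $f\le c_2<c_1$ on the other. Comparing points at distance of order $1/(1+\Lambda)$ on the two sides shows that
\begin{equation}\label{eq:jump}
\|u-f\|_2^2\ge c/(1+\Lambda)\quad\text{for every $\Lambda$-Lipschitz function $u$},
\end{equation}
where $c>0$ depends only on $f$.

\subsection{Measurement Model}
Write $\F_Kg$ for the vector of Fourier coefficients $\hat g[k]$ with $k\in\mathbb Z^d$ and $\|k\|_\infty\le K$. More generally, we consider
\begin{equation}\label{eq:A}
\A g=\Big(\int_Xg(x)\psi(x,\xi_i)\,dx\Big)_{i=1}^M,\qquad \xi_1,\dots,\xi_M\in\R^{d'}.
\end{equation}
We call $\psi$ a \emph{complete kernel} if it is entire on $\C^d\times\C^{d'}$ and the span of $\{\psi(\cdot,\xi):\xi\in\R^{d'}\}$ is dense in the entire functions, for locally uniform convergence. Examples are:
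\begin{enumerate}
\item[(i)] non-uniform Fourier samples, $\psi=\exp(-2\pi\mathrm i\,\xi^\top x)$;
\item[(ii)] samples of a blurred image, $\psi=\exp(-a\sum_l(x_l-\xi_l)^2)$ with $a>0$;
\item[(iii)] planar tomography with Gaussian beams, $\psi=\exp(-a(x_1\cos\xi_1+x_2\sin\xi_1-\xi_2)^2)$.
\end{enumerate}
To check completeness, note that the closed span contains all derivatives in $\xi$. In (i) these give all polynomials. In (ii) they give all polynomials times a nowhere vanishing entire function. In (iii) the argument for (ii) gives all powers of $x_1\cos\xi_1+x_2\sin\xi_1$, and these span the polynomials.

\section{Theory}\label{sec:theory}
We first bound the cost of fitting a discontinuous image, then state a stability estimate, and then combine the two into sampling theorems. All proofs are in the Appendix.

\subsection{Weight Decay Induces Approximate Branch Sparsity}
The \emph{gain} of a branch is $G=\prod_l\|U_l\|_F$. The supremum norm and Lipschitz constant of the branch on $X$ are at most $C_\gamma G$. Throughout, $p=2/L$ unless stated otherwise. The next lemma is standard; see \cite{savarese,ZW}.

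\begin{lemma}\label{lem:lp}
\textup{(a)} $R(\theta)\ge\frac L2\sum_jG_j^p$, and equality can be attained without changing the branch functions or their gains.

\textup{(b)} If $G_1\ge G_2\ge\dots\ge0$ and $\sum_jG_j^p\le B$, then $\sum_{j>n}G_j\le n(B/n)^{L/2}$ for all $n\ge1$.
\end{lemma}

Part (b) is useful only when $n>B$, and controlling $n$ branches takes about $nP$ samples. We therefore need a bound on $B$ that does not grow as samples are added.

\begin{lemma}\label{lem:cost}
Let $f\in\I_s$, and let $\A$ consist of $M$ integrals against smooth complex functions. For all sufficiently small $p>0$ we can write
\[
\A f=\sum_{k=1}^{2M}a_k\,\A h_k,\qquad h_k=\Big[\min_{l\le r}w_{kl}^\top\gamma\Big]_+,\qquad \sum_k|a_k|^p\le13.9\,s,
\]
with the $w_{kl}$ bounded independently of $p$. Consequently, for all large $L$ and all $W\ge2M$, some branched INR satisfies $\A f_\theta=\A f$ and $R(\theta)\le7sL$.
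\end{lemma}

The proof, in Appendix~\ref{app:cost}, uses a differentiation formula with nodes $(j/(j+2))^{L/2}$. Its order can be raised indefinitely while the $p$th powers of its coefficients remain summable.

\subsection{Stability without Bounds on the Weights}
A function is \emph{globally subanalytic} if it is definable from polynomials and from analytic functions restricted to compact boxes. It is \emph{constructible} if it is a finite sum of finite products of globally subanalytic functions and logarithms of positive ones. A \emph{tame family with $N$ parameters} is a finite union of sets $\{g_\alpha:\alpha\in\R^N\}$ of bounded real functions on $X$, where $(\alpha,x)\mapsto g_\alpha(x)$ is constructible. The bound may depend on $\alpha$.

Our example is the family $\G_n$ of all functions
\[
\sum_{j=1}^nb_j-\sum_{i=1}^sq_i\one_{\{\min_{l\le r}\tau_{il}>0\}},\qquad b_j\text{ a branch},\quad q_i,\tau_{il}\in\T.
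\]
These functions are semialgebraic in their parameters and in $\gamma(x)$. So $\G_n$ is tame with $nP+s(r+1)D\le(n+2s)P$ parameters, and it does not depend on $L$.

\begin{lemma}\label{lem:stable}
Let $\G$ be a tame family with $N$ parameters. There is $\beta\in(0,1)$ such that:
\begin{enumerate}
\item[(a)] For some $K$ and $C$, we have $\|g\|_\beta\le C\|\F_Kg\|$ for all $g\in\G$.
\item[(b)] If $\psi$ is complete and $M>N$, then for almost every $(\xi_1,\dots,\xi_M)$ there is $C$ such that $\|g\|_\beta\le C\|\A g\|$ for all $g\in\G$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:stable} for the proof. One cannot take $\beta=1$ in general. A few ReLU units can form a tall, thin oscillation with unit $L^1$ norm and arbitrarily small measurements.

\subsection{Recovery of Discontinuous Images}
\begin{theorem}[Generic samples, general features, $d\ge1$]\label{thm:main}
Let $\psi$ be a complete kernel and let $M>20sP$. For almost every $(\xi_1,\dots,\xi_M)$ there are $\beta\in(0,1)$ and $C$ with the following property. For every $f\in\I_s$ there is $L_0$ such that, whenever
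\[
L\ge L_0,\qquad W\ge2M,\qquad \lambda\ge0,\qquad \|y-\A f\|^2\le\lambda,
\]
problem \eqref{eq:P} for the branched INR has a minimizer, and every minimizer satisfies
\begin{equation}\label{eq:main}
\|f_\theta-f\|_\beta\le C\Big[\Big(\frac{20sP}{M}\Big)^{L/2}+\sqrt{\lambda L}\Big].
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proof. One set of samples works for all of $\I_s$, and the constants do not depend on the training width. The samples may be drawn at random from any open set, such as a low-pass band or a limited range of angles. Optimality is used only to obtain $R(\theta)\le8sL$ and a small residual. Any $\theta$ with $R(\theta)\le8sL$ satisfies \eqref{eq:main} with $\|\A(f_\theta-f)\|$ in place of $\sqrt{\lambda L}$.

Let $\Delta$ be the right side of \eqref{eq:main}. By Markov's inequality, $|f_\theta-f|\le\Delta^{1/2}$ outside a set of measure $\Delta^{\beta/2}$. If $f$ takes values in an interval $I$, and $\bar f_\theta$ is $f_\theta$ clipped to $I$, then $\|\bar f_\theta-f\|_2^2\le|I|^{2-\beta}\Delta^\beta$. In the other direction, $R(\theta)\le8sL$ gives $\sum_jG_j\le(16s)^{L/2}$, which bounds the Lipschitz constant. So for $\lambda=0$ and $f$ with a jump, \eqref{eq:jump} yields
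\[
e^{-c_1L}\le\|\bar f_\theta-f\|_2^2\le e^{-c_2L}\quad\text{for all large }L,
\]
with $c_1,c_2>0$. The peak signal-to-noise ratio therefore grows linearly with depth.

For fixed $r$, the sample count is optimal up to a constant. Suppose the $D\ge2$ features are linearly independent and include the constant. Take a nonconstant $\tau\in\T$ and generic levels $t_1<\dots<t_s$ inside its range. The functions $\sum_iq_i\one_{\{\tau>t_i\}}$ form a linear subspace of $\I_s$ of dimension $sD$. If $2M<sD$, a nonzero member has the same samples as the zero image.

On the integer grid, a finite cutoff also suffices for the whole class.

\begin{theorem}[Low-pass grid, general features, $d\ge1$]\label{thm:grid0}
For every $\kappa\in(0,1)$ there is $K_*=K_*(\gamma,r,s,\kappa)$ such that, for $K\ge K_*$, the conclusion of Theorem~\ref{thm:main} holds for $\A=\F_K$ and $M=(2K+1)^d$, with $\kappa^L$ in place of $(20sP/M)^{L/2}$.
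\end{theorem}

The proof does not give a value for $K_*$. For generic edges and the penalized problem, we can make the cutoff and the exponent explicit and dispense with clipping. For the next two theorems, let $\gamma$ be the orthonormal Fourier features with integer frequencies $\|k\|_\infty\le K_0$, where $K_0\ge1$. Let $Z(\tau)$ denote the zero set of $\tau$ on the torus.

Call $\tau\in\T$ \emph{nondegenerate} if $Z(\tau)$ is nonempty, $\nabla\tau\ne0$ on $Z(\tau)$, and every $\sigma\in\T$ that vanishes on a nonempty open subset of $Z(\tau)$ is a scalar multiple of $\tau$. For $d\ge2$, almost every $\tau$ that changes sign is nondegenerate; see Appendix~\ref{app:grid}.

\begin{theorem}[Low-pass grid, explicit cutoff, $d\ge2$]\label{thm:grid}
Let $r=1$ and $f=\sum_{i=1}^sq_i\one_{\{\tau_i>0\}}$, where the $\tau_i$ are nondegenerate and pairwise non-proportional, and $q_i\in\T\setminus\R\tau_i$. Let $\A=\F_K$ with $K\ge8sK_0^2$. There are $L_0$ and $C$, depending on $f$, $K_0$ and $K$, such that the following holds. Suppose
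\[
L\ge L_0,\qquad W\ge2s,\qquad e^{-L/(4s)}\le\lambda\le L^{-2},\qquad\|y-\F_Kf\|^2\le\lambda,
\]
and put $\delta=\sqrt{\lambda L}$. Then every minimizer of \eqref{eq:P} for the branched INR satisfies $|f_\theta|\le C$ everywhere, and $|f_\theta-f|\le C\delta$ at distance more than $C\sqrt\delta$ from $\bigcup_iZ(\tau_i)$. In particular, $\lambda=e^{-L/(4s)}$ gives
\[
\|f_\theta-f\|_2^2=O\big(L^{1/4}e^{-L/(16s)}\big).
\]
\end{theorem}

See Appendix~\ref{app:grid} for the proof. Both the width of the reconstructed edges and the amplitude of the ringing away from them are exponentially small in the depth.

\subsection{Fully Connected INRs}
Now consider networks
\begin{equation}\label{eq:fc}
f_\theta=U_L\big[\cdots[U_1\gamma+v_1]_+\cdots+v_{L-1}\big]_++v_L
\end{equation}
with all hidden widths equal to $W$, and with weight decay on the weights and biases.

\begin{theorem}[No super-resolution at any depth]\label{thm:fc}
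Let $f=\sum_{i=1}^sc_i\one_{\{\tau_i>0\}}$ have a jump, where $c_i\in\R$, $\tau_i\in\T$, and $\nabla\tau_i\ne0$ on $Z(\tau_i)$. There is $c>0$, depending only on $f$ and $\gamma$, with the following property. For each $K\ge1$ there is $W_0$ such that, for all $W\ge W_0$, $L\ge2$ and $\lambda\ge0$, every minimizer of \eqref{eq:P} for the architecture \eqref{eq:fc}, with $\A=\F_K$ and $y=\F_Kf$, satisfies
\[
\|f_\theta-f\|_2^2\ge c/K.
\]
The bound also holds after clipping.
\end{theorem}

See Appendix~\ref{app:fc} for the proof. Zero-filling already has mean-squared error $O(1/K)$, because $f$ is bounded and of bounded variation. Theorems~\ref{thm:grid} and~\ref{thm:fc} both apply to generic piecewise constant images, so the two architectures behave differently on the same data. In a fully connected network all units can share one amplifying channel, and a blurred interpolant with many units remains cheap. In a branched network each unit pays for its own amplification.

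One can remove this sharing without changing the function class. Return to general analytic features and fix a depth $\ell\ge r+1$ in \eqref{eq:fc}. Write each weight and bias as a product of $L$ scalar factors, as in \cite{kolb}, and apply weight decay to the factors.

\begin{theorem}[Fully connected INR, factorized weights]\label{thm:fact}
Let $B=16s(P+\ell)$. For the factorized network, the conclusion of Theorem~\ref{thm:main} holds for $M\ge5\ell B^\ell$ and $W\ge2Mr$, with $2^{-L}$ in place of $(20sP/M)^{L/2}$.
\end{theorem}

\section{Conclusions}
With a suitable deep parameterization, standard weight decay recovers images with jumps from a number of samples proportional to their number of parameters. The samples identify the image, and the depth sets the resolution. Global minimizers of ordinary wide fully connected networks do not behave in this way. The gains from depth observed in \cite{NO25} may therefore reflect constant factors, limited width or the optimizer.

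The results have three limitations. They do not show that gradient methods find the minimizers. They give no numerical values for $\beta$, $C$ or $L_0$, and the last two may be very large when the samples cover a narrow band. Finally, the general theorems control mean-squared error only after clipping. Effective constants, and an experimental test of branched and factorized INRs, are natural next steps.

\appendix
\section{Proofs of Lemmas in Section~\ref{sec:theory}}
Constants $C$ may change from line to line. They never depend on $L$, $W$ or $\lambda$.

\subsection{Proof of Lemma~\ref{lem:lp}}
The inequality of arithmetic and geometric means gives $\frac12\sum_l\|U_l\|_F^2\ge\frac L2G^{2/L}$. If $G>0$, positive homogeneity lets us rescale the layers to have equal norms, which gives equality. If $G=0$, set the whole branch to zero. For (b), each $j>n$ has $G_j^p\le B/n$. Hence
\[
\sum_{j>n}G_j=\sum_{j>n}G_j^pG_j^{1-p}\le B(B/n)^{(1-p)/p}=n(B/n)^{1/p}.
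\]

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
Let $\mathcal H=\{[\min_{l\le r}\sigma_l]_+:\sigma_l\in\T\}$, and let $V\subseteq\C^M$ be the real span of $\A\mathcal H$. Then $\dim V\le2M$. Fix a basis of $V$ chosen from $\A\mathcal H$.

\emph{Step 1: a jump is a derivative.} Consider one term $q\one_E$ of $f$, with $E=\{\min_l\tau_l>0\}$. Put
\[
h_t=\big[\min_l(\tau_l+tq)\big]_+\in\mathcal H,\qquad E_t=\{h_t>0\},\qquad F(t)=\A h_t\in V.
\]
We claim that $F$ is smooth near $0$ and that $F'(t)=\A(q\one_{E_t})$. Fix $x_0\in X$. If some $\tau_l(x_0)<0$, then $h_t=0$ near $x_0$ for small $t$. Otherwise, take the functions $\tau_l+tq$ with $\tau_l(x_0)=0$, together with the coordinates that define the faces of $X$ through $x_0$. By regularity, they extend to a coordinate system near $x_0$ that depends smoothly on $t$. In these coordinates $E_t$ is given by fixed sign conditions on some of the coordinates. A finite partition of unity now shows that $\A(q\one_{E_t})$ is smooth in $t$, and that $\{\min_l(\tau_l+tq)=0\}$ is a null set. Dominated convergence gives the formula for $F'$.

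\emph{Step 2: a differentiation formula.} Fix an integer $m$ with $m^2\ge8M$. Put $t_0=0$ and
\[
u_j=\frac j{j+2},\qquad t_j=u_j^{1/p}\qquad(1\le j\le m).
\]
Note that $\prod_{i<j}u_i=2/(j(j+1))$. Interpolate $F$ at $t_0,\dots,t_m$ and differentiate at $0$. The Lagrange remainder formula, applied to each real coordinate, gives
\[
F'(0)=\sum_{j=0}^mc_jF(t_j)+z,\qquad z\in V,\qquad\|z\|\le Ct_1\cdots t_m,
\]
where
\[
c_0=-\sum_{j=1}^m\frac1{t_j},\qquad c_j=\frac1{t_j}\prod_{\substack{1\le i\le m\\ i\ne j}}\frac{t_i}{t_i-t_j}\quad(j\ge1).
\]
As $p\to0$, we have $t_i/t_j\to0$ whenever $i<j$. Therefore $|c_0|^p\to3$, and for $j\ge1$,
\[
|c_j|^p\to\frac1{u_j}\prod_{i<j}\frac{u_i}{u_j}=\Big(1+\frac2j\Big)^j\frac2{j(j+1)}.
\]
The limit is $3$ for $j=1$. The limits for $j\ge2$ sum to at most $e^2$.

Expand $z$ in the fixed basis of $V$. There are at most $2M$ coefficients, each of size $O(t_1\cdots t_m)$. The sum of their $p$th powers has limit superior at most
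\[
2M\,u_1\cdots u_m=\frac{4M}{(m+1)(m+2)}\le\frac12.
\]
Since $6+e^2+\frac12<13.9$, summing over the $s$ terms of $f$ gives an exact representation $\A f=\sum_ka_k\A h_k$ with $\sum_k|a_k|^p\le13.9s$ for small $p$. The weights defining the $h_k$ remain bounded.

\emph{Step 3: reducing the number of terms.} Suppose more than $2M$ of the $a_k$ are nonzero. Then there is a nontrivial real relation $\sum_k\zeta_k\A h_k=0$ among those terms. Consider the largest closed interval containing $0$ on which no $a_k+t\zeta_k$ changes sign. On this interval $\sum_k|a_k+t\zeta_k|^p$ is concave and nonnegative, so it attains its minimum at a finite endpoint. One coefficient vanishes there. Repeating this leaves at most $2M$ terms.

\emph{Step 4: realization by branches.} For $k\ge2$ we have
\[
[\min(z_1,\dots,z_k)]_+=\big[\min\big([z_1]_+-[z_1-z_2]_+,\,[z_3]_+,\dots,[z_k]_+\big)\big]_+.
\]
Thus a layer of $k$ ReLU units reduces the number of arguments by one, and layers of widths $r,r-1,\dots,1$ compute each $h_k$. Give the later layers weight $1$, except for the last, which has weight $a_k$. This branch has gain at most $C|a_k|$. By Lemma~\ref{lem:lp}(a), we obtain an interpolant with $R(\theta)\le\frac L2C^p\cdot13.9s$. This is at most $7sL$ for large $L$, since $C^p\to1$. \qed

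\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
We use three published results.
\begin{enumerate}
\item[(F1)] If $u(\alpha,x)$ is constructible, and integrable in $x$ for every $\alpha$, then $\int u(\alpha,x)\,dx$ is constructible \cite[Theorem 1.3]{CM}.
\item[(F2)] Constructible functions are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DM}. In such a structure the fibers of a definable set have a uniformly bounded number of connected components. Closures and definable images do not increase dimension. A set with a base of dimension at most $a$ and fibers of dimension at most $b$ has dimension at most $a+b$. A definable subset of $\R^k$ has dimension less than $k$ exactly when it has empty interior, and it is then a null set. See \cite{vdD}.
\item[(F3)] (Cartwright's theorem.) If $F(t)=\sum_ka_kt^k$ is holomorphic on $|t|<1$ and takes no value more than $\nu$ times, then $|F(t)|\le C_\nu(1-|t|)^{-2\nu}\max_{0\le k\le\nu}|a_k|$ \cite[Chapter 2]{hayman}.
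\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:stable}(a)]
First let $d=1$. By (F2), there is $\nu\ge1$ such that each $g\in\G$ changes sign at fewer than $2\nu$ points of $(0,1)$. Call these points $z_i$, and add the point $0$ if their number is odd. Then $T(x)=\prod_i\sin\pi(x-z_i)$ is a trigonometric polynomial with integer frequencies of size at most $\nu$. Its coefficients have $\ell^1$ norm at most $1$, and $gT$ has one sign almost everywhere. Hence
\[
\int_0^1|gT|\le\|\F_\nu g\|.
\]
Since $\int_0^1|\sin\pi x|^{-1/2}dx\le2$, H\"older's inequality gives $\int_0^1|T|^{-1/(4\nu)}\le2$. Take $\beta=1/(4\nu+1)$. A second use of H\"older's inequality gives
\[
\int_0^1|g|^\beta\le\Big(\int_0^1|gT|\Big)^\beta\Big(\int_0^1|T|^{-1/(4\nu)}\Big)^{1-\beta}\le2\|\F_\nu g\|^\beta.
\]

For $d>1$ we use induction. Write $x=(x_1,x')$ and $g_k(x')=\int_0^1g(x_1,x')e^{-2\pi\mathrm ikx_1}dx_1$. The slices $g(\cdot,x')$ form a tame family on $[0,1]$. Since $\|\cdot\|_\beta$ is nondecreasing in $\beta$, the case $d=1$ gives $\nu$ such that, for all small $\beta$,
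\[
\int_0^1|g(x_1,x')|^\beta dx_1\le C\sum_{|k|\le\nu}|g_k(x')|^\beta\qquad\text{for all $g$ and $x'$}.
\]
By (F1), the real and imaginary parts of the $g_k$ with $|k|\le\nu$ form a tame family on $[0,1]^{d-1}$. Their Fourier coefficients at $k'$ are linear combinations of $\hat g[k,k']$ and $\hat g[-k,k']$. Integrating over $x'$ and applying the induction hypothesis completes the proof.
\end{proof}

For part (b), we first show that finitely many moments control all integrals against entire functions. Put $m_\kappa(g)=\int_Xx^\kappa g\,dx$, and $\|\varphi\|_*=\sup\{|\varphi(z)|:z\in\C^d,\ \|z\|_\infty\le5\}$.

\begin{lemma}\label{lem:mom}
For each tame family there are $\nu$ and $C$ such that, with $Jg=(m_\kappa(g))_{|\kappa|\le\nu}$,
\[
\Big|\int_Xg\varphi\Big|\le C\|Jg\|\,\|\varphi\|_*
\]
for all $g$ in the family and all entire $\varphi$.
\end{lemma}
\begin{proof}
For $\omega\in\C^d$ with all $|\omega_i|=1$, and for $|t|<1$, put
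\[
F_{g,\omega}(t)=\int_Xg(x)\prod_{i=1}^d(1-t\omega_ix_i/2)^{-1}dx=\sum_\kappa m_\kappa(g)\,\omega^\kappa(t/2)^{|\kappa|}.
\]
By (F1) and (F2), all level sets of all these functions have at most $\nu$ components, for some $\nu\geq1$. A nonconstant $F_{g,\omega}$ has discrete level sets, so it takes each value at no more than $\nu$ points. The same bound holds with multiplicity, since a multiple root splits into simple roots when the value is perturbed. By (F3), $|F_{g,\omega}(1/2)|\le C\|Jg\|$. This also holds if $F_{g,\omega}$ is constant. Averaging against $\bar\omega^\kappa$ gives
\[
|m_\kappa(g)|\le C4^{|\kappa|}\|Jg\|\qquad\text{for every }\kappa.
\]
The Taylor coefficients of $\varphi$ are at most $5^{-|\kappa|}\|\varphi\|_*$ in modulus, and summing over $\kappa$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}(b)]
Apply Lemma~\ref{lem:mom} to the tame family $\{ag+bg':a,b\in\R,\ g,g'\in\G\}$, and let $J$ be the resulting moment map. The set
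\[
S=\{Jg/\|Jg\|:g\in\G,\ Jg\ne0\}
\]
is definable, and its closure $\bar S$ is compact of dimension at most $N$. For $v=Jg/\|Jg\|$ define $T_v\varphi=\|Jg\|^{-1}\int_Xg\varphi$. Lemma~\ref{lem:mom} gives
\[
|T_v\varphi|\le C\|\varphi\|_*,\qquad|T_v\varphi-T_{v'}\varphi|\le C\|v-v'\|\,\|\varphi\|_*.
\]
So $T_v$ depends only on $v$, and it extends to all $v\in\bar S$ with the same bounds. No $T_v$ is zero, since $T_v(x^\kappa)=v_\kappa$ for $|\kappa|\le\nu$ and $\|v\|=1$.

Put $\Psi(v,\xi)=T_v\psi(\cdot,\xi)$. This function is jointly continuous. It is entire in $\xi$, as a locally uniform limit of entire functions. By completeness, $\Psi(v,\cdot)$ does not vanish identically on $\R^{d'}$. Fix a closed cube $Q\subset\R^{d'}$. By (F1), $\Psi$ is definable on $S\times Q$. Taking the closure of its graph shows that it is definable on $\bar S\times Q$. For each $v$, its zero set in $Q$ has empty interior, so has dimension at most $d'-1$. Therefore
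\[
\{(v,\xi_1,\dots,\xi_M)\in\bar S\times Q^M:\Psi(v,\xi_i)=0\text{ for all }i\}
\]
has dimension at most $N+M(d'-1)<Md'$, and its projection to $Q^M$ is a null set. Discard these null sets for an increasing sequence of cubes that covers $\R^{d'}$.

For every remaining choice of samples, $\max_i|\Psi(v,\xi_i)|$ is continuous and positive on the compact set $\bar S$. Hence $\|Jg\|\le C\|\A g\|$ for all $g\in\G$. Take $K$ from part (a), and apply Lemma~\ref{lem:mom} to the finitely many exponentials that define $\F_K$. We obtain
\[
\|g\|_\beta\le C\|\F_Kg\|\le C\|Jg\|\le C\|\A g\|.\qedhere
\]
\end{proof}

\section{Proof of Sampling Theorems}
\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:grid0}}\label{app:main}
Take $L_0$ from Lemma~\ref{lem:cost}. The problem is then feasible, so it has a minimizer $\theta$. If $\lambda>0$, comparison with the interpolant of that lemma gives
\[
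\tfrac12\|\A f_\theta-y\|^2+\lambda R(\theta)\le\tfrac12\lambda+7sL\lambda\le8sL\lambda.
\]
It follows that
\[
R(\theta)\le8sL,\qquad\|\A(f_\theta-f)\|\le5\sqrt{sL\lambda}.
\]
Both bounds also hold when $\lambda=0$. By Lemma~\ref{lem:lp}(a), $\sum_jG_j^p\le16s$. Let $g$ be the sum of the $n$ branches with the largest gains, adding zero branches if necessary. Lemma~\ref{lem:lp}(b) gives
\[
\|f_\theta-g\|_\infty\le Cn(16s/n)^{L/2}.
\]
Suppose that $\|u\|_\beta\le C\|\A u\|$ for all $u\in\G_n$. Since $g-f\in\G_n$, the quasi-triangle inequality yields
\begin{equation}\label{eq:combine}
\|f_\theta-f\|_\beta\le C\big(\|f_\theta-g\|_\infty+\|\A(g-f)\|\big)\le C\big((16s/n)^{L/2}+\sqrt{\lambda L}\big),
\end{equation}
where $C$ does not depend on $f$.

For Theorem~\ref{thm:main}, choose $n=\lceil M/P\rceil-2s-1$. Then $(n+2s)P<M$, so Lemma~\ref{lem:stable}(b) applies to $\G_n$. Also $n\ge M/P-3s\ge\frac45M/P$, so $16s/n\le20sP/M$. Thus \eqref{eq:combine} gives \eqref{eq:main}.

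For Theorem~\ref{thm:grid0}, choose $n=\lceil16s/\kappa^2\rceil$, and take $K_*$ from Lemma~\ref{lem:stable}(a) applied to $\G_n$. \qed

\subsection{Proof of Theorem~\ref{thm:grid}}\label{app:grid}
We first justify the remark that nondegeneracy is generic. Almost every $\tau$ has $0$ as a regular value, by Sard's theorem. For $d\ge2$, almost every $\tau$ is also irreducible as a Laurent polynomial, by Bertini's theorem, and has full degree in each variable. An open piece of $Z(\tau)$ is then a totally real manifold of dimension $d-1$, so it is Zariski dense in the complex zero set. Any $\sigma\in\T$ that vanishes on it is divisible by $\tau$, and comparing degrees shows that the quotient is constant.

For nondegenerate $\tau$, every element of $\T\setminus\R\tau$ is nonzero on a dense open subset of $Z(\tau)$. This applies to $\partial_1\tau$. Indeed, $\partial_1\tau$ is orthogonal to $\tau$. If it were zero, then $\tau\cos(2\pi x_1)$ would belong to $\T$ and contradict nondegeneracy.

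Below, the degree of a trigonometric polynomial is its largest frequency in the $\ell^\infty$ norm. We use the $L^2$ norm on $\T$ and normalize $\|\tau_i\|=1$. Let $H$ be the Heaviside function, put $m=2K_0$, and define
\[
\Lop=\partial_1\prod_{k=1}^{K_0}(\partial_1^2+4\pi^2k^2).
\]
This operator has order $m+1$, annihilates $\T$, and has adjoint $-\Lop$.

\begin{lemma}\label{lem:test}
Let $\phi$ be a smooth function on the torus.
\begin{enumerate}
\item[(a)] For every $\sigma\in\T$, we have $\langle[\sigma]_+,\Lop(\sigma^m\phi)\rangle=0$.
\item[(b)] Suppose $\nabla\tau\ne0$ on $Z(\tau)$. Let $j\ge0$ and let $A$ be smooth, with $A\in\T$ if $j=0$. Then
\[
\langle AH^{(j)}(\tau),\Lop(\tau^{m+j}\phi)\rangle=\pm(m+j)!\int_{Z(\tau)}A\phi\,\frac{(\partial_1\tau)^{m+1}}{\|\nabla\tau\|}\,dS.
\]
In particular, the pairing is zero if $\phi$ is divisible by $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
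For (a), work on each circle parallel to the first axis, and integrate by parts over the arcs where $\sigma>0$. The interior term vanishes because $\Lop\sigma=0$. Each boundary term is a multiple of $\partial_1^a\sigma\,\partial_1^b(\sigma^m\phi)$ with $a+b\le m$. This vanishes where $\sigma=0$, since either $a=0$ or $b<m$.

For (b), the chain rule gives $\Lop(AH^{(j)}(\tau))=\sum_{k=0}^{m+1}A_kH^{(j+k)}(\tau)$ with smooth coefficients. Here $A_0=\Lop A$, which is zero if $j=0$, and $A_{m+1}=A(\partial_1\tau)^{m+1}$. Multiplication by $t^{m+j}$ annihilates $H^{(i)}(t)$ for $1\le i\le m+j$, and sends $H^{(m+j+1)}(t)$ to $\pm(m+j)!\,H'(t)$. Finally, $H'(\tau)$ is the measure $\|\nabla\tau\|^{-1}dS$ on $Z(\tau)$.
\end{proof}

\begin{lemma}\label{lem:indep}
Let the $\tau_i$ and $K$ be as in Theorem~\ref{thm:grid}, and let $j\in\{0,1,2\}$. Suppose
\[
T=u+\sum_{i=1}^s\sum_{k=0}^jA_{ik}H^{(k)}(\tau_i),
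\]
where $u,A_{i0}\in\T$ and each $A_{ik}$ is a real trigonometric polynomial of degree at most $3K_0$. If $\F_KT=0$, then $A_{ij}=0$ on $Z(\tau_i)$ for every $i$. If $j=0$, then $u$ and all the $A_{i0}$ vanish identically.
\end{lemma}
\begin{proof}
Pair $T$ with $\Lop\big(\tau_i^{m+j}A_{ij}\,\partial_1\tau_i\prod_{k\ne i}\tau_k^{m+4}\big)$. This function has degree at most $(s(m+4)+2)K_0\le8sK_0^2$, so the pairing is zero. By Lemma~\ref{lem:test}(b), only one term survives, and
\[
\int_{Z(\tau_i)}A_{ij}^2\,(\partial_1\tau_i)^{m+2}\prod_{k\ne i}\tau_k^{m+4}\,\frac{dS}{\|\nabla\tau_i\|}=0.
\]
Since $m$ is even, the factor multiplying $A_{ij}^2$ is nonnegative, and it is positive on a dense open set. This proves the first claim.

If $j=0$, nondegeneracy now gives $A_{i0}=c_i\tau_i$. Apply the first claim to $\partial_1T=\partial_1u+\sum_ic_i(\partial_1\tau_i)H(\tau_i)$ to get $c_i=0$. Then $u=0$, because $K\ge K_0$.
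\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Consider any sequence of admissible $(L,W,\lambda,y)$ with $L\to\infty$, and any corresponding minimizers. It suffices to prove the estimates along a subsequence, since a failure of the theorem would give a sequence with no such subsequence. Note that $\delta\to0$.

Put $\Phi(\sigma)=\F_K[\sigma]_+$. The local coordinates used in Appendix~\ref{app:cost} show that $\Phi$ is smooth near each $\tau_i$, with
\[
\Phi^{(j)}(\sigma)[v_1,\dots,v_j]=\F_K\big(v_1\cdots v_jH^{(j-1)}(\sigma)\big).
\]

\emph{Step 1: at most $2s$ branches are large.} Let $\epsilon=\lambda^{1/4}$, and consider
\[
\frac1{2\epsilon}\sum_{i=1}^s\big([\tau_i+\epsilon q_i]_+-[\tau_i-\epsilon q_i]_+\big).
\]
Its samples differ from $y$ by $O(\sqrt\lambda)$. It can be realized with $R\le sL(C/\epsilon)^p$, and $\epsilon^{-p}\le e^{1/(8s)}$. We have $2se^{1/(8s)}\le2s+2(e^{1/8}-1)<2s+\frac13$. Comparing objective values therefore gives, for large $L$,
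\[
\sum_jG_j^p\le2s+\tfrac13,\qquad\|\F_K(f_\theta-f)\|\le C\delta.
\]
Call a branch \emph{large} if $G_j^p\ge\vartheta$, where $\vartheta=1-1/(6s)$. Since $(2s+1)\vartheta\ge2s+\frac12$, at most $2s$ branches are large. The others have total gain at most $(2s+1)\vartheta^{L/2-1}$, which tends to zero.

Write the sum of the large branches as $g=\sum_{j=1}^na_j[\sigma_j]_+$ with $\|\sigma_j\|=1$. Then $\F_K(g-f)\to0$. Passing to a subsequence, we may assume that $n$ is fixed and $\sigma_j\to\sigma_j^*$.

\emph{Step 2: each edge attracts two large branches.} By Lemma~\ref{lem:test}(a), $g$ is orthogonal to $\Lop((\prod_j\sigma_j)^m\phi)$ for every smooth $\phi$. Put $\rho=\prod_j\sigma_j^*$. Taking limits gives
\begin{equation}\label{eq:ann}
\langle f,\Lop(\rho^m\phi)\rangle=0\qquad\text{whenever }\deg\phi\le s(m+2)K_0,
\end{equation}
because the total degree is at most $s(3m+2)K_0\le8sK_0^2$.

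Suppose at most one $\sigma_j^*$ equals $\pm\tau_i$. Let $\rho_i$ be the product of those $\sigma_j^*$ that differ from $\pm\tau_i$. We can choose $\phi$ in \eqref{eq:ann} so that
\[
\rho^m\phi=\tau_i^m\,q_i\,(\partial_1\tau_i)\,\rho_i^m\prod_{k\ne i}\tau_k^{m+2}.
\]
Lemma~\ref{lem:test}(b) then gives
\[
\int_{Z(\tau_i)}q_i^2\,(\partial_1\tau_i)^{m+2}\rho_i^m\prod_{k\ne i}\tau_k^{m+2}\,\frac{dS}{\|\nabla\tau_i\|}=0.
\]
This is impossible, since the integrand is nonnegative and is positive on a dense open set. Hence $n=2s$, and exactly two of the $\sigma_j^*$ equal $\pm\tau_i$ for each $i$.

The branches that are not large now satisfy $\sum G_j^p\le2s+\frac13-2s\vartheta=\frac23$. Their total gain is at most $(2/3)^{L/2}\le\sqrt\lambda$. Consequently
\begin{equation}\label{eq:small}
\|f_\theta-g\|_\infty\le C\delta,\qquad\|\F_K(g-f)\|\le C\delta.
\end{equation}

\emph{Step 3: the intensities converge.} Using $[-\sigma]_+=[\sigma]_+-\sigma$ and rescaling, write
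\[
g=u+\sum_{i=1}^s\big(a_i[\bar\sigma_i+e_i]_++b_i[\bar\sigma_i-e_i]_+\big),\qquad\bar\sigma_i=\tau_i+h_i.
\]
Here $a_i,b_i\in\R$ and $u\in\T$, while $h_i,e_i\in\T$ are orthogonal to $\tau_i$ and tend to zero. Put
\[
\alpha_i=a_i+b_i,\qquad v_i=(a_i-b_i)e_i,\qquad\tilde q_i=\alpha_i\bar\sigma_i+v_i.
\]
Since $\alpha_i=\langle\tilde q_i,\tau_i\rangle$, we have $|\alpha_i|+\|v_i\|\le C\|\tilde q_i\|$. Expand the even and odd parts of $\Phi$ about $\bar\sigma_i$. The samples of the $i$th pair are
\begin{equation}\label{eq:taylor}
\F_K\Big(\tilde q_iH(\bar\sigma_i)+\tfrac12\alpha_ie_i^2H'(\bar\sigma_i)+\tfrac16v_ie_i^2H''(\bar\sigma_i)\Big)+O\big(\|\tilde q_i\|\,\|e_i\|^4\big).
\end{equation}
In particular, $\F_Kg=\F_K(u+\sum_i\tilde q_iH(\tau_i))+o(\sum_i\|\tilde q_i\|)$. By Lemma~\ref{lem:indep} with $j=0$, the leading term is an injective linear function of $(u,\tilde q_1,\dots,\tilde q_s)$. Together with \eqref{eq:small}, this gives $u\to0$ and $\tilde q_i\to q_i$. Hence $\alpha_i\to\alpha_i^*=\langle q_i,\tau_i\rangle$ and $v_i\to v_i^*=q_i-\alpha_i^*\tau_i$, which is not in $\R\tau_i$.

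\emph{Step 4: the rate.} Put
\[
\eta=\|u\|+\sum_i\big(\|\tilde q_i-q_i\|+\|h_i\|+\|e_i\|^2\big),
\]
so that $\eta\to0$. We claim that $\eta=O(\delta)$. Otherwise, along a subsequence, $\delta/\eta\to0$ and
\[
\Big(\frac u\eta,\ \frac{\tilde q_i-q_i}\eta,\ \frac{h_i}\eta,\ \frac{e_i}{\sqrt\eta}\Big)\to(\dot u,\dot q_i,\dot h_i,\dot e_i),
\]
where the limits are not all zero. Divide $\F_K(g-f)$ by $\eta$ and use \eqref{eq:small} and \eqref{eq:taylor}. We find that $\F_K$ annihilates
\[
\dot u+\sum_i\Big(\dot q_iH(\tau_i)+\big(q_i\dot h_i+\tfrac12\alpha_i^*\dot e_i^2\big)H'(\tau_i)+\tfrac16v_i^*\dot e_i^2H''(\tau_i)\Big).
\]
Lemma~\ref{lem:indep} with $j=2$ gives $v_i^*\dot e_i^2=0$ on $Z(\tau_i)$. By nondegeneracy $\dot e_i\in\R\tau_i$, and by orthogonality $\dot e_i=0$. The case $j=1$ then gives $q_i\dot h_i=0$ on $Z(\tau_i)$, so $\dot h_i=0$ in the same way. The case $j=0$ gives $\dot u=0$ and $\dot q_i=0$. This contradiction proves the claim.

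Where $|\tau_i|>|h_i|+|e_i|$, the $i$th pair equals $\tilde q_iH(\tau_i)$. By the claim and the regularity of $Z(\tau_i)$, this holds outside an $O(\sqrt\delta)$ neighborhood of $Z(\tau_i)$. Thus $|g-f|\le C\delta$ outside these neighborhoods. Everywhere, the $i$th pair is bounded by $C|\alpha_i|+|v_i|\le C$. The pointwise estimates now follow from \eqref{eq:small}. The neighborhoods have measure $O(\sqrt\delta)$, so $\|f_\theta-f\|_2^2=O(\sqrt\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fc}}\label{app:fc}
In this proof the constants are also independent of $K$. A \emph{mixture of mass $V$} is a function $\int[w^\top\gamma]_+\,d\mu(w)$, where $\mu$ is a signed measure on the unit sphere with total variation $V$. We first construct a uniformly bounded finite mixture of mass $O(K)$ that fits the data.

Let $\Psi'$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$, and let $\Psi$ be its antiderivative with $\Psi(-\infty)=0$. Put $N=\Lambda K$ for a large constant $\Lambda$, and $g_0=\sum_ic_i\Psi(N\tau_i)$. Then $|g_0|\le C$. The identity
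\[
\Psi(Nt)=\int_\R N^2\Psi''(Nz)[t-z]_+\,dz
\]
shows that $g_0$ is a mixture of mass at most $CK$.

The function $\Theta=\Psi-H$ decays rapidly. Its Fourier transform is bounded and vanishes on $[-1,1]$. Let $\chi_i$ be a smooth cutoff that equals $1$ near $Z(\tau_i)$ and is supported where $\|\nabla\tau_i\|\ge c_0>0$. For every $j$, we have $(1-\chi_i)\Theta(N\tau_i)=O(K^{-j})$ uniformly. The coarea formula and Parseval's identity give
\[
\int\chi_i\,\Theta(N\tau_i)e^{-2\pi\mathrm ik^\top x}dx=\int_{|\omega|\ge1}\hat\Theta(\omega)\int\chi_i\,e^{2\pi\mathrm i(\omega N\tau_i-k^\top x)}dx\,d\omega.
\]
If $\Lambda c_0\ge2\sqrt d$ and $\|k\|_\infty\le K$, the phase has gradient of norm at least $c_0|\omega|N/2$. Repeated integration by parts bounds the inner integral by $C_j(|\omega|N)^{-j}$. Hence all sampled coefficients of $f-g_0$ are $O(K^{-j})$ for every $j$.

Let $e$ be the trigonometric polynomial of degree $K$ with these coefficients. Each of its $C^j$ norms is bounded uniformly in $K$. The features $\cos2\pi x_l$ and $\sin2\pi x_l$ embed the torus in $\R^{2d}$, so $e$ extends to a function on $\R^{2d}$ with fixed compact support and bounded $C^j$ norms. Following Barron \cite{barron}, expand this extension in sinusoids. On a bounded set, Taylor's formula writes a sinusoid of frequency $\omega$ as a mixture of mass $O(1+\|\omega\|^2)$. Thus $e$ is a mixture of mass $O(1)$.

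So $g_0+e$ is bounded by $C$, has mass at most $CK$, and fits the data. Approximate it uniformly by a finite mixture of no larger mass. The error in the data can be made arbitrarily small, and it lies in the span of the vectors $\F_K[w^\top\gamma]_+$. Correct it using a fixed basis of such vectors. We obtain
\[
g=\sum_ja_j[w_j^\top\gamma]_+,\qquad\|w_j\|=1,\qquad\sum_j|a_j|\le CK,\qquad|g|\le C_0,\qquad\F_Kg=y,
\]
where the sum is finite and $C_0\ge1$ does not depend on $K$.

Adding the unit $C_0[1]_+$ gives a nonnegative finite mixture of mass $V$, with $1\le V\le CK$. Let $W_0$ be its number of units. Realize it with two layers, each of Frobenius norm $\sqrt V$. Pass the result through a single channel in the remaining layers, and subtract $C_0$ with the output bias. After balancing the layers, this interpolant has $R=\frac L2V^{2/L}+\frac12C_0^2$. For every $\lambda\ge0$, a minimizer has no larger value of $R$. Therefore
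\[
\prod_l\|U_l\|_F\le\big(V^{2/L}+C_0^2/L\big)^{L/2}\le Ve^{C_0^2/2}\le CK.
\]
Every minimizer is thus $CK$-Lipschitz, and so is any clipping of it. Now \eqref{eq:jump} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:fact}}
Let $w$ range over the weights and biases of the network, each being a product of $L$ factors. As in Lemma~\ref{lem:lp}(a), $R\ge\frac L2\sum_w|w|^p$, with equality for balanced factors.

Apply Lemma~\ref{lem:cost} with exponent $p/\ell$. Place the resulting $2M$ branches, each of depth $\ell$, side by side. Distribute $|a_k|$ equally over the $\ell$ layers of the $k$th branch. That branch then has at most $P+\ell$ nonzero weights, each of size at most $C|a_k|^{1/\ell}$. For large $L$, this interpolant has $\sum_w|w|^p\le14s(P+\ell)$. As in Appendix~\ref{app:main}, every minimizer satisfies $\sum_w|w|^p\le B$ and $\|\A(f_\theta-f)\|\le C\sqrt{\lambda L}$.

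Consider the paths from a feature or a bias to the output. Define the gain of a path to be the absolute value of the product of its parameters. A path uses at most one parameter in each layer. So the $p$th powers of the gains sum to at most $(1+B/\ell)^\ell\le B^\ell$.

Keep the parameters on the $n=4B^\ell$ paths of largest gain, set the others to zero, and call the resulting function $g$. The ReLU is $1$-Lipschitz and vanishes at zero. Induction over the layers therefore bounds $\|f_\theta-g\|_\infty$ by $C$ times the total gain of the paths that contain a deleted parameter. By Lemma~\ref{lem:lp}(b), this is at most $Cn2^{-L}$.

The pruned network has at most $n\ell$ nonzero parameters. Up to relabeling units, it has one of finitely many wiring patterns, regardless of $W$. Hence $g-f$ belongs to a fixed tame family with at most $n\ell+2sP<M$ parameters. Lemma~\ref{lem:stable}(b) and the argument for \eqref{eq:combine} complete the proof. \qed

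\end{document}
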